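# From Regularity to Chaos with White Noise: the High Energy Spectrum of the Anderson Hamiltonian on Flat Tori and Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A free particle in a white noise potential is studied on a two dimensional flat torus, with or without magnetic flux, and in a rectangular billiard. For every shape, every coupling and almost every potential, the energy averaged level statistics at high energy are shown to be those of a random matrix transition ensemble whose initial condition is the clean spectrum. At most energies, the nearby eigenfunctions are concentrated on a bounded number of plane waves. Under a second moment bound, known for Diophantine examples, the limiting statistics tend to those of the GOE or GUE as the coupling grows. With flux or in the rectangle, a Poissonian clean spectrum yields exactly the transition from Poisson to Gauss studied by Guhr. For the Laplacian, this premise is the open Berry-Tabor conjecture. For random analytic dispersion laws it is verified, with convergence in probability.

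# 1 Introduction

An electron in a clean rectangular quantum dot moves regularly, and its levels are expected to be uncorrelated for generic side lengths [1]. Impurities mix the levels and make them repel. Since the work of Rosenzweig and Porter [2], such situations have been modeled by adding a Gaussian random matrix to a diagonal one.

Much is known about this model. Guhr [3] showed that it describes a diffusion from arbitrary initial conditions, and he computed the two level function of the transition from Poisson statistics to the Gaussian Unitary Ensemble (GUE). Other formulae, also for the orthogonal ensemble (GOE), are given in Refs. [4, 5]. The Gaussian side of the transition was treated rigorously by Landon, Sosoe and Yau [6], and the Poisson side by von Soosten and Warzel [7].

The model itself, however, is an assumption. A potential is a multiplication operator, and its matrix elements obey many linear relations. Whether the spectrum of a given Hamiltonian follows the transition ensemble is a separate question, which is still debated on numerical grounds [8]. For weakly disordered ballistic systems there is the perturbative theory of Altland and Gefen [9]. Rigorous results for Schrödinger operators include critical limits in one dimension [10], GOE limits for long boxes [11] and for finite volume Anderson models [12], and results on smoothed statistics [13]. We know of no derivation of the transition ensemble, at finite transition parameter, from a Schrödinger operator.

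We give such a derivation for a single fixed operator, the continuous Anderson Hamiltonian

$$H=-\Delta+g\,\xi \tag{1.1}$$

with white noise $\xi$, on a flat torus or a rectangle of area $\mathcal A$. It was constructed in Refs. [14, 15, 16], and a Weyl law is proved in Ref. [17]. The mean level spacing $4\pi/\mathcal A$ and the variance $g^2/\mathcal A$ of a typical matrix element are both independent of the energy. Thus the transition parameter

$$\tau=g^2\mathcal A/16\pi^2 \tag{1.2}$$

stays fixed along the whole spectrum.

Our main result, Theorem 1, says that the level statistics of almost every realization are those of the transition ensemble with parameter $\tau$, started from the clean statistics. It needs no assumption on the shape or on the size of $\tau$. The Gaussian matrix differs from the GOE or GUE only on its diagonal, or in $2\times2$ diagonal blocks.

Theorem 2 describes the eigenfunctions. Theorem 3 gives Wigner-Dyson statistics under a second moment bound on the clean spectrum, when first the energy and then $\tau$ tends to infinity. Theorems 4 and 5 identify the limit with that of Guhr's ensemble, for tori with flux and for rectangles. For the Laplacian this identification assumes the Berry-Tabor conjecture. For random analytic dispersion laws it holds in probability without that assumption.

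Section 2 contains the definitions and the main theorem. Distant levels are eliminated in Section 3, and the theorem is proved in Section 4. Section 5 is devoted to the passage from Poisson to Wigner-Dyson statistics, and Section 6 to a discussion. Four proofs are deferred to the Appendix.

# 2 Two Descriptions of the Transition

The Hamiltonians are defined in Section 2.1 and their level statistics in Section 2.2. They are compared with the matrix model in Section 2.3.

## 2.1 Clean Systems and White Noise

A *dispersion law* is an even function $F$ on $\mathbb R^2$, homogeneous of degree two, which is smooth and has positive definite Hessian away from the origin. We set $H_0\psi_p=F(p)\psi_p$ in the following three cases.

* **I. Torus with flux.** $\psi_p=e^{ip\cdot x}$ on $[0,2\pi)^2$, with $p\in\mathbb Z^2+\theta$ and $2\theta\notin\mathbb Z^2$.
* **II. Periodic torus.** The same with $\theta=0$.
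* **III. Rectangle.** $\psi_p=2\sin p_1x_1\sin p_2x_2$ on $(0,\pi)^2$, with integers $p_1,p_2\ge1$. Here $F$ is even in each coordinate.

We put $\beta=2$ in case I and $\beta=1$ otherwise. After a linear change of variables, quadratic $F$ give the Laplacians of all flat tori and all rectangles. The measure $dx$ has total mass one, and $F$ is scaled so that

$$\#\{p:F(p)\le X\}=X+O(1+\sqrt X). \tag{2.1}$$

Let $\xi$ be real white noise with respect to $dx$. We omit its constant Fourier mode, which only shifts the spectrum. With $\Pi_\Lambda$ the projection onto the levels $F(p)\le\Lambda$, set

$$H_\Lambda=\Pi_\Lambda(H_0+\sqrt\tau\,\xi)\Pi_\Lambda+\tau c_\Lambda,\qquad c_\Lambda=\sum_{F(p)\le\Lambda}\frac1{1+F(p)} . \tag{2.2}$$

In Section 3.4 we show that $H_\Lambda$ converges in probability, in the norm resolvent sense, to a self-adjoint operator $H$ with compact resolvent. By Appendix A, smoothing the noise gives the same limit. For quadratic $F$, therefore, $H$ is the operator (1.1) in units of the mean level spacing, up to an additive constant.

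Constants $c,C$ may depend on $F$ and $\theta$. Except in Lemmas 1 and 2 and Appendix C, they may also depend on $\tau$.

## 2.2 Level Statistics

A configuration $\Xi$ is a locally finite set of real numbers with multiplicities. Configurations carry the vague topology, and their laws the weak topology. We write $\langle\cdot\rangle_X$ for the average over $E\in[0,X]$.

Let $\mu_X$ and $\nu_X$ be the laws of the spectra of $H_0-E$ and $H-E$ under this average. The law $\nu_X$ belongs to one realization of $\xi$. By Eq. (2.1), the family $\mu_X$, $X\ge1$, is tight. Its limit points for $X\to\infty$ are stationary and have intensity at most one.

## 2.3 Transition Ensemble

Let $\mu$ be a stationary law of finite intensity, with even multiplicities in case II. Draw levels $a_j$ from $\mu$ and put $A=\operatorname{diag}(a_j)$. Let $Y$ be an independent centered Gaussian Hermitian matrix of the following form.

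* **I.** The entries above the diagonal are independent standard complex Gaussians. The diagonal vanishes.
* **II.** Equal levels are grouped in pairs. Each pair has a diagonal block $\begin{pmatrix}u&v\\ v&-u\end{pmatrix}$, with real $u,v$ of variance $1/2$. The other entries above the diagonal are real with variance one. All these variables are independent.
* **III.** The entries on and above the diagonal are real and independent. Their variance is one off the diagonal and $5/4$ on it.

Let $K_n$ be the restriction of $A+\sqrt\tau\,Y$ to the indices with $|a_j|\le n$. In Section 3.4 we show that $K_n$ converges to an operator $K$. We denote the law of its spectrum by $\mathcal T_\tau\mu$.

**Theorem 1.** *Fix one of the cases I–III, a dispersion law and $\tau\ge0$. For almost every $\xi$ the following holds. Whenever $X_k\to\infty$ and $\mu_{X_k}\to\mu$,*

$$\nu_{X_k}\longrightarrow\mathcal T_\tau\mu . \tag{2.3}$$

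By tightness, this determines all limit points of $\nu_X$. In particular, they do not depend on the realization.

# 3 Elimination of Distant Levels

A distance between operators is introduced in Section 3.1. In Section 3.2, a band of distant levels is replaced by an energy shift. This step is iterated in Section 3.3 and used to construct $H$ and $K$ in Section 3.4.

## 3.1 Distance between Spectra

We consider self-adjoint operators on closed subspaces of a Hilbert space and extend their resolvents by zero. Put

$$\delta(B,B')=\|(B-i)^{-1}-(B'-i)^{-1}\| .$$

Two such resolvents satisfy

$$G(z)-G'(z)=\big(1+(z-w)G(z)\big)\big(G(w)-G'(w)\big)\big(1+(z-w)G'(z)\big). \tag{3.1}$$

For real $u$, this and the resolvent identity give

$$\delta(B+u,B'+u)\le(1+|u|)^2\,\delta(B,B'),\qquad \delta(B+u,B)\le|u| . \tag{3.2}$$

For two configurations, consider partial matchings of their points. A matched pair costs $|(x-i)^{-1}-(x'-i)^{-1}|$, and an unmatched point costs $|x-i|^{-1}$. The infimum of the largest cost is a metric for the vague topology.

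For operators with compact resolvents, the distance of the spectra is at most $\delta$. Indeed, the eigenvalues of unitary matrices $U,U'$ can be matched within $\|U-U'\|$ [18]. One applies this to $1+2i(B-i)^{-1}$ and its primed counterpart, after truncating the spectra.

A *test functional* is a real function $\Phi$ of such operators with $|\Phi|\le1$ and $|\Phi(B)-\Phi(B')|\le\delta(B,B')$. By the above, countably many test functionals determine weak convergence of the laws of spectra.

## 3.2 One Step

Let $A=\operatorname{diag}(a_j)$ be a finite real matrix. Let $Y$ be a centered Gaussian Hermitian matrix, possibly with dependent entries, such that

$$\mathbb E\,|\langle x,Ye_j\rangle|^2\le4\|x\|^2\qquad\text{for all }x\text{ and }j . \tag{3.3}$$

For diagonal $f\ge0$, this gives $\mathbb E\,YfY\le4\operatorname{tr}f$. Write $B=f^{1/2}Yf^{1/2}=\sum g_aB_a$ with independent standard Gaussians $g_a$. Wick's formula and $|\operatorname{tr}B_aB_bB_aB_b|\le\operatorname{tr}B_a^2B_b^2$ yield

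$$\mathbb E\operatorname{tr}B^4\le3\operatorname{tr}(\mathbb EB^2)^2\le48\,(\operatorname{tr}f)^2\operatorname{tr}f^2 . \tag{3.4}$$

Let $\Pi$ project onto $|a_j|\le n$, and put $Q=1-\Pi$ and $R=QA^{-1}$. From now on, $\gamma=1/100$.

**Lemma 1.** *Suppose that $\tau$ and $b=\sum_j(1+|a_j|)^{-1}$ are at most $n^\gamma$. Let $\sigma$ be real with $|\sigma|\le2b$ and*

$$\big\|(1+|A|)^{-1/2}\,\Pi(\mathbb E\,YRY-\sigma)\Pi\,(1+|A|)^{-1/2}\big\|\le Cn^{-1/5}. \tag{3.5}$$

*Then, with probability at least $1-Cn^{-\gamma}$,*

$$\delta\big(A+\sqrt\tau Y,\ \Pi(A+\sqrt\tau Y)\Pi-\tau\sigma\big)\le Cn^{-1/8}, \tag{3.6}$$

*where the second operator acts on the range of $\Pi$.*

*Proof.* We may take $n$ large. Put $T=n^{6\gamma}$, $J=T+|A|$ and $Z=J^{-1/2}\Pi YRY\Pi J^{-1/2}$. Outside an event of probability $Cn^{-\gamma}$,

$$\begin{aligned}
\sqrt\tau\,\|J^{-1/2}YJ^{-1/2}\|&\le1/8, & \big\||R|^{1/2}Y|R|^{1/2}\big\|&\le n^{\gamma-1/4},\\
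\big\||R|^{1/2}Y\Pi J^{-1/2}\big\|^2&\le n^{3\gamma}, & \|Z-\mathbb EZ\|&\le n^{2\gamma-1/2}.
\end{aligned}\tag{3.7}$$

All four bounds follow from Markov's inequality. For the first two, Eq. (3.4) gives fourth moments at most $C\tau^2b^3/T$ and $Cb^3/n$. In the third, the mean square Hilbert-Schmidt norm is at most $Cb^2$.

For the last, $\langle Ye_i,RYe_j\rangle$ is a quadratic form in a Gaussian vector whose covariance is bounded by Eq. (3.3). Its variance is thus at most $C\operatorname{tr}R^2\le Cb/n$. Hence $\mathbb E\|Z-\mathbb EZ\|_{\rm HS}^2\le Cb^3/n$.

Let $G$ and $G'$ be the resolvents at $z=iT$ of the two operators in Eq. (3.6). Since $|A-iT|\ge J/\sqrt2$ and $\tau|\sigma|\le T/8$, Neumann series give

$$\|J^{1/2}GJ^{1/2}\|\le3,\qquad\|J^{1/2}G'J^{1/2}\|\le3 .$$

In particular, $\|G-\Pi G\Pi\|\le C(nT)^{-1/2}$. The Schur complement formula gives

$$\Pi G\Pi-G'=\tau\,\Pi G\,\Sigma\,G',\qquad\Sigma=\Pi YG_QY\Pi-\sigma\Pi ,$$

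where $G_Q$ is the resolvent of $Q(A+\sqrt\tau Y)Q$ on the range of $Q$. Another Neumann series shows that

$$G_Q-R=|R|^{1/2}\,O\big(n^{3\gamma/2-1/4}+T/n\big)\,|R|^{1/2}.$$

Equations (3.5) and (3.7) now imply $\|J^{-1/2}\Sigma J^{-1/2}\|\le Cn^{-1/5}$. Therefore $\|G-G'\|\le Cn^{\gamma-1/5}/T$. By Eq. (3.1), moving from $iT$ to $i$ costs a factor $(1+T)^2$. This leaves $Cn^{7\gamma-1/5}\le Cn^{-1/8}$. ∎

## 3.3 Iteration

We use Lemma 1, with $\sigma=\operatorname{tr}R$, for two kinds of matrices.

The first kind consists of the matrices of Section 2.3, and of the GOE and GUE with their diagonal variance reduced to any value in $[0,2/\beta]$. Here Eq. (3.3) is clear, and the left hand side of Eq. (3.5) vanishes.

The second kind is $Y_{pq}=\int\xi\,\bar\psi_p\psi_q\,dx$, with $a_p=F(p)-E$ for any real $E$. Equation (3.3) follows from $|\psi_p|\le2$. Moreover,

$$\Pi(\mathbb E\,YRY)\Pi=\Pi u\Pi,\qquad u(x)=\sum_qR_q|\psi_q(x)|^2 .$$

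On the torus, $u=\operatorname{tr}R$.

In the rectangle, $\int\psi_p^2\psi_q^2\,dx-1$ vanishes unless $p$ and $q$ share a coordinate, and it is at most $5/4$. Since $F$ is strongly convex and even in each coordinate, an energy interval of length $r$ contains at most $1+C\sqrt r$ levels with one prescribed coordinate. The sum of $|R_q|$ over all levels with that coordinate is thus at most $Cn^{-1/2}$. Consequently,

$$\|u-\operatorname{tr}R\|_{L^2}^2\le Cb\,n^{-1/2}. \tag{3.8}$$

The operator in Eq. (3.5) has Hilbert-Schmidt norm at most $2\sqrt b\,\|u-\operatorname{tr}R\|_{L^2}\le Cbn^{-1/4}$, as required.

For either kind, let $K_r$ be the restriction of $A+\sqrt\tau Y$ to $|a_j|\le r$. Put $n_k=n^{2^k}$ and

$$b(r)=\sum_{|a_j|\le r}\frac1{1+|a_j|},\qquad S(n,r)=\sum_{n<|a_j|\le r}\frac1{a_j} .$$

**Lemma 2.** *Let $A$ be finite, $n\ge2$ and $\tau\le n^\gamma$. Suppose that*

$$b(n_{k+1})\le n_k^\gamma\qquad\text{for all }k\ge0 . \tag{3.9}$$

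*Then, with probability at least $1-Cn^{-\gamma}$,*

$$\delta\big(A+\sqrt\tau Y+\tau S(n,\infty),\ K_n\big)\le Cn^{-1/12}. \tag{3.10}$$

*Proof.* By Lemma 1, $K_{n_{k+1}}$ is within $Cn_k^{-1/8}$ of $K_{n_k}-\tau S(n_k,n_{k+1})$, except with probability $Cn_k^{-\gamma}$. Add $\tau S(n,n_{k+1})$ to both. This number has modulus at most $2n_k^{2\gamma}$, so Eq. (3.2) bounds the new distance by $Cn_k^{4\gamma-1/8}\le Cn_k^{-1/12}$. Now sum over $k$. ∎

The bound does not depend on the size of $A$. If the levels are random and $\mathbb E\,b(r)\le C\log r$ for $r\ge2$, condition (3.9) fails with probability at most $Cn^{-\gamma/2}$.

## 3.4 Construction of the Operators

Apply Lemma 2 to the levels $F(p)\le\Lambda'$, with $E=0$ and large $n=\Lambda\le\Lambda'$. We have $S(\Lambda,\Lambda')=c_{\Lambda'}-c_\Lambda+O(1/\Lambda)$ and $c_\Lambda=\log\Lambda+O(1)$. Hence

$$\delta(H_{\Lambda'},H_\Lambda)\le C\Lambda^{-1/12}\log^2\Lambda \tag{3.11}$$

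except with probability $C\Lambda^{-\gamma}$. The resolvents therefore converge in probability. Their limit is the compact resolvent of a self-adjoint operator $H$ on a closed subspace.

For $T=\Lambda^{6\gamma}$, Eqs. (3.1), (3.4) and (3.11) show that

$$T\,\|(H-iT)^{-1}-(H_0-iT)^{-1}\|\to0$$

in probability. Thus the resolvent has no kernel, and the subspace is all of $L^2$.

For a stationary law of finite intensity, $\mathbb E\,b(r)\le C\log r$. Cotlar's theorem [19] says that $\sum_{0<|k|\le m}N_k/k$ converges almost surely for every stationary integrable sequence $N_k$. Applied to $N_k=\Xi([k,k+1))$, it gives $S(n,r)\to0$ as $n,r\to\infty$. By Lemma 2, $K_n$ converges in probability. As before, the limit $K$ is self-adjoint on the whole space and has compact resolvent.

# 4 The Transition Ensemble as High Energy Limit

In Section 4.1, $H$ is reduced to finite windows of clean levels. The matrix elements in a window are identified in Section 4.2. Self-averaging is shown in Section 4.3, which completes the proof of Theorem 1. Section 4.4 concerns the eigenfunctions.

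## 4.1 Removal of the Energy Shift

Let $H_{E,n}$ be the restriction of $H_0+\sqrt\tau\xi-E$ to the levels with $|F(p)-E|\le n$.

**Lemma 3.** *For every test functional and $2\le n\le X$,*

$$\mathbb E\,\big|\langle\Phi(H-E)\rangle_X-\langle\Phi(H_{E,n})\rangle_X\big|\le Cn^{-\gamma/2}. \tag{4.1}$$

*Proof.* For $a_p=F(p)-E$, Eq. (2.1) gives $\langle b(r)\rangle_X\le C\log r$. Apply Lemma 2 to the levels below $\Lambda$ and let $\Lambda\to\infty$. Outside a set of pairs $(E,\xi)$ of probability $Cn^{-\gamma/2}$,

$$\delta\big(H-E-s(E),\ H_{E,n}\big)\le Cn^{-1/12}, \tag{4.2}$$

with the nonrandom shift

$$s(E)=\tau\sum_p\left(\frac1{1+F(p)}-\frac{\mathbf 1\{|F(p)-E|>n\}}{F(p)-E}\right).$$

It remains to compare $\langle\phi(E+s(E))\rangle_X$ with $\langle\phi(E)\rangle_X$, where $\phi(y)=\Phi(H-y)$ is bounded by one and has Lipschitz constant one.

By Eq. (2.1), $s(E)=\tau\log X-\tau S(n,X)+O(1)$ on $[0,X]$. As a function of $E$, $S(n,X)$ is a truncated Hilbert transform of a measure of mass $O(X)$. The weak type $(1,1)$ inequality gives

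$$|s(E)-\tau\log X|\le Cn^{1/4}$$

outside a fraction $Cn^{-1/4}$ of the energies.

The total variation of $s$ on $[0,2X]$ is at most $CX/n$. Indeed, each level below $4X$ contributes at most $4\tau/n$, and the remaining levels contribute $O(1)$ together.

Now average also over $u\in[0,\sqrt n]$. In the list

$$\phi(E+s(E)),\quad\phi(E+u+s(E+u)),\quad\phi(E+u+s(E)),\quad\phi(E+u+\tau\log X),\quad\phi(E),$$

consecutive averages differ by $O(n^{-1/4})$. The first and last steps are translations of $E$. The second uses the total variation, and the third is a translation of $u$. ∎

## 4.2 Matrix Elements in a Window

Let $W_E$ be the set of momenta with $|F(p)-E|\le n$. In case III we include their reflections in the axes. The matrix $H_{E,n}$ involves only Fourier modes of $\xi$ with nonzero frequencies in $W_E-W_E$.

A given frequency $k\in\mathbb Z^2\setminus\{0\}$ is rarely involved. For $1\le n\le X$,

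$$\big\langle\mathbf 1\{k\in W_E-W_E\}\big\rangle_X\le Cn^2X^{-1/2}. \tag{4.3}$$

To see this, note that $D(p)=F(p+k)-F(p)$ has gradient at most $C|k|$, and derivative at least $c|k|$ in the direction of $k$. The unit squares around the relevant lattice points lie in the set $|D|\le2n+C|k|$, $|p|\le C\sqrt X$. This set has area at most $Cn\sqrt X$. Each such point belongs to $W_E$ on an energy interval of length $2n$.

A parallelogram inscribed in a circle is centered at the center of the circle. This observation underlies Zygmund's $L^4$ bound [20]. We need a stable version, which is proved in Appendix B.

**Lemma 4.** *Let $n\ge1$, $p_1+p_2=p_3+p_4$ and $|F(p_i)-E|\le n$. If $|p_3-p_1|$ and $|p_4-p_1|$ are at least $L\ge Cn$, then $|p_1+p_2|\le Cn/L$.*

Fix $n$ and a large $L$. By Eq. (4.3), outside a fraction $o(1)$ of the energies, distinct points of $W_E$ are at distance at least $L$. The sums $p_1+p_2$ lie in a discrete set, so for large $L$ the lemma forces $p_1+p_2=0$. This is impossible in case I. Hence, within $W_E$,

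$$p-q=p'-q'\ne0\quad\Longrightarrow\quad(p',q')=(p,q)\ \text{ or }\ (p',q')=(-q,-p), \tag{4.4}$$

and the second alternative occurs only in cases II and III.

In case I, the entries above the diagonal are therefore independent Fourier coefficients of $\xi$. The diagonal vanishes.

In case II, we use the basis $\sqrt2\cos p\cdot x$, $\sqrt2\sin p\cdot x$. By Eq. (4.4), products belonging to different unordered pairs of levels have disjoint nonzero frequencies. The four products for $p\ne\pm q$ are orthonormal. The diagonal blocks involve $\pm\cos2p\cdot x$ and $\sin2p\cdot x$, which have squared norm $1/2$.

In case III, the functions $\psi_p\psi_q-\delta_{pq}$ are orthogonal for different unordered pairs, again by Eq. (4.4). In particular, distinct $p,q$ share no coordinate. The squared norms are one for $p\ne q$ and $9/4-1$ for $p=q$.

In each case, for fixed $n$ and all but a fraction $o(1)$ of the energies, $H_{E,n}$ has exactly the law of the matrix $K_n$ of Section 2.3, built on the levels $F(p)-E$.

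## 4.3 Self-Averaging and Proof of Theorem 1

Take $n=X^{1/100}$. Outside a fraction $C/n$ of the energies, $W_E$ has at most $n^2$ points, and so at most $n^4$ frequencies are involved. For such $E$, Eq. (4.3) shows that $H_{E',n}$ is independent of $H_{E,n}$ for all but a fraction $Cn^6X^{-1/2}$ of the energies $E'$. The variance of $\langle\Phi(H_{E,n})\rangle_X$ is thus at most $C/n$. Together with Lemma 3, this gives

$$\mathbb E\,\big|\langle\Phi(H-E)\rangle_X-\mathbb E\langle\Phi(H-E)\rangle_X\big|\le CX^{-c}.$$

We apply the Borel-Cantelli lemma along $X=m^{2/c}$. Consecutive ratios tend to one, so almost surely

$$\langle\Phi(H-E)\rangle_X-\mathbb E\langle\Phi(H-E)\rangle_X\longrightarrow0\qquad(X\to\infty). \tag{4.5}$$

Fix $\xi$ such that this holds for a countable determining family of test functionals of the spectrum. Let $\mu_{X_k}\to\mu$. The Gaussian average $\mathbb E_Y\Phi(K_n)$ is continuous at each configuration without points at $\pm n$, hence $\mu$-almost everywhere. By Section 4.2, for fixed $n$,

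$$\mathbb E\langle\Phi(H_{E,n})\rangle_{X_k}\longrightarrow\int\mathbb E_Y\Phi(K_n)\,d\mu .$$

Equations (4.1) and (4.5) place every limit point of $\int\Phi\,d\nu_{X_k}$ within $Cn^{-\gamma/2}$ of this number. Letting $n\to\infty$ proves Theorem 1. ∎

The square torus without flux gives an extreme example. Sums of two squares have density zero, so $\mu_X$ concentrates on the empty configuration. By Theorem 1, so does $\nu_X$. At every coupling, gaps longer than any given length fill a set of energies of density one.

## 4.4 Eigenfunctions

Let $\Pi_{\mathcal S}$ project onto a set $\mathcal S$ of clean eigenfunctions, and put

$$\ell_L(B)=\inf_{|\mathcal S|\le L}\big\|(1-\Pi_{\mathcal S})(B-i)^{-1}\big\| .$$

If $\ell_L(H-E)<\varepsilon$, every normalized eigenfunction with eigenvalue in $[E-1,E+1]$ is within $\sqrt2\,\varepsilon$ of a combination of $L$ clean eigenfunctions.

**Theorem 2.** *In the setting of Theorem 1, almost surely, for all integers $L\ge1$,*

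$$\limsup_{X\to\infty}\ \langle\ell_L(H-E)\rangle_X\le CL^{-1/400}.$$

*Proof.* The function $\ell_L$ is a test functional. It vanishes on $H_{E,n}$ unless the window contains more than $L$ levels, which happens for a fraction at most $Cn/L$ of the energies. Use Eqs. (4.1) and (4.5) with $n=2\sqrt L$. ∎

If a limit point $\mu$ has positive intensity, then $\mathcal T_\tau\mu$ is stationary and not concentrated on the empty configuration. Along the corresponding sequence, a positive fraction of the energies then does have eigenvalues within distance one.

# 5 From Poisson to Wigner-Dyson Statistics

Strong coupling is treated in Section 5.1 and the Poisson initial condition in Section 5.2. Systems with this initial condition are given in Section 5.3.

## 5.1 Strong Coupling

Let $\mathrm{Sine}_\beta$ be the bulk limit of the GOE or GUE at unit density.

**Theorem 3.** *In any of the cases I–III, suppose that*

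$$\limsup_{X\to\infty}\int\Xi([0,r])^2\,d\mu_X\le r^2+C_0r\qquad(r\ge1). \tag{5.1}$$

*Then the almost sure limit points $\mathcal T_\tau\mu$ of $\nu_X$ tend to $\mathrm{Sine}_\beta$ as $\tau\to\infty$, uniformly over the limit points $\mu$ of $\mu_X$.*

By uniform integrability and Fatou's lemma, each such $\mu$ has intensity one and number variance at most $C_0r$. These are the only properties used in the proof, which is given in Appendix C.

Condition (5.1) holds if, for every bounded interval $I$, the number of pairs $p\ne q$ with energies below $X$ and $F(p)-F(q)\in I$ is $(|I|+o(1))X$. Eskin, Margulis and Mozes [21] proved this for rectangles whose squared aspect ratio is Diophantine. The corresponding periodic tori then satisfy Eq. (5.1) as well. Marklof [22] proved it for the square torus with flux, if $1,\theta_1,\theta_2$ are rationally independent and $\theta_1$ is Diophantine. Theorem 3 is thus unconditional for these Laplacians.

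## 5.2 Poisson Initial Condition

On the unfolded scale, the ensemble of Ref. [3] and its orthogonal counterpart read

$$\operatorname{diag}(a_1,\dots,a_N)+\sqrt\tau\,Y^{(\beta)}. \tag{5.2}$$

Here $Y^{(\beta)}$ is a GOE or GUE matrix with off-diagonal variance one. The $a_j$ are independent with density $N^{-1}w(a/N)$, where $w$ is bounded, even and continuous, with $w(0)=1$. In the unitary case, Guhr's parameter is $\lambda=\sqrt{2\tau}$. Let $\mathrm{Poi}$ be the Poisson law of intensity one.

**Theorem 4.** *In cases I and III, the spectrum of the ensemble (5.2) converges in law to $\mathcal G_{\beta,\tau}=\mathcal T_\tau\mathrm{Poi}$. If $\mu_X\to\mathrm{Poi}$, then almost surely $\nu_X\to\mathcal G_{\beta,\tau}$. This law tends to $\mathrm{Sine}_\beta$ as $\tau\to\infty$, but differs from it for every finite $\tau$.*

*Proof.* We first show that the diagonal variance is irrelevant for Poisson levels. The displaced levels $a_j'=a_j+\sqrt\tau Y_{jj}$ are again Poisson. View $K_{2n}$ as a matrix with levels $a_j'$ and a perturbation with zero diagonal. With probability tending to one, it contains all indices with $|a_j'|\le n$.

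Lemma 2 reduces it to these indices. The shift has mean zero by symmetry and variance $O(1/n)$. Hence every diagonal variance gives the same limit law as variance zero.

Next apply Lemma 2 to the ensemble (5.2). Again $S(n,\infty)$ has mean zero and variance $O(1/n)$, uniformly in $N$. The levels in $[-n,n]$ become Poisson as $N\to\infty$. This proves the first statement. The second is Theorem 1, and the limit $\tau\to\infty$ follows from Appendix C.

Finally, condition the Poisson process to avoid $[-r,r]$, an event of probability $e^{-2r}$, and put $n=r^{24}$. By Eq. (3.4) with $f=|A|^{-1}$, the matrix $K_n$ has no eigenvalue in $(-r/2,r/2)$, with conditional probability tending to one. Likewise, Lemma 2 and the variance of the shift give $\delta(K,K_n)\le Cr^{-2}$.

For large $r$, the interval $[-r/3,r/3]$ is therefore empty with probability at least $e^{-2r}/2$. The gap probability of $\mathrm{Sine}_\beta$ is at most $e^{-cr^2}$ for large $r$ [23]. ∎

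## 5.3 Generic Dispersion Laws

For generic quadratic $F$, the convergence $\mu_X\to\mathrm{Poi}$ is the Berry-Tabor conjecture; see Ref. [24] for its status. With infinitely many parameters in $F$, it can be checked directly.

Let $\vartheta$ be the polar angle of $p$, and put

$$F(p)=|p|^2e^{\zeta(\vartheta)},\qquad\zeta(\vartheta)=\sum_{l\ge0}e^{-l}\big(g_l\cos2l\vartheta+g_l'\sin2l\vartheta\big). \tag{5.3}$$

The coefficients are independent standard Gaussians, independent of $\xi$. The sine terms are omitted in case III. We condition on $\|\zeta\|_{C^2}<c_0$, with $c_0$ so small that $F$ is a dispersion law. We then scale $F$ according to Eq. (2.1).

**Theorem 5.** *For this random analytic dispersion law, in cases I and III and for every $\tau\ge0$,*

$$\nu_X\longrightarrow\mathcal G_{\beta,\tau}\qquad\text{in probability as }X\to\infty .$$

*Proof.* In Appendix D we show that $\mu_X\to\mathrm{Poi}$ in probability. Every sequence of cutoffs thus has a subsequence along which this holds for almost every $F$. Theorem 1 applies along that subsequence. ∎

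# 6 Summary and Discussion

The transition ensemble was obtained as the exact high energy limit of a Schrödinger operator, for every flat torus and rectangle and every coupling. Two facts are responsible. Distant levels act only through an energy shift, and their number does not enter the error. Among nearby levels, the convexity of the energy shell assigns different Fourier modes of the potential to different matrix elements.

Some questions remain. We proved convergence in law, and not convergence of the correlation functions themselves. For the Laplacian, we did not prove that $\mu_X$ converges in general, so Theorem 1 is stated through its limit points. The approach to Wigner-Dyson statistics is an iterated limit.

Finally, the eigenfunctions of our clean systems are uniformly bounded. In other integrable systems, we expect the variance of a matrix element to depend on the overlap of two classical tori. This would lead to transition ensembles with a variance profile.

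# Appendix

Appendix A identifies the two regularizations of $H$. Lemma 4 is proved in Appendix B and the strong coupling limit in Appendix C. Appendix D establishes the Poisson law used in Theorem 5.

## A Smoothing of the Noise

Let $0\le\varphi\le1$ be smooth, compactly supported and equal to one near the origin, with the reflection symmetries required of $F$. Obtain $\xi_M$ by multiplying the Fourier coefficients of $\xi$ by $\varphi(k/M)$. In case III we use the cosine series. We claim that

$$H_0+\sqrt\tau\,\xi_M+\tau\sum_p\frac{\varphi(p/M)^2}{1+F(p)} \tag{A.1}$$

converges to $H$ in probability.

With probability tending to one, $\|\xi_M\|_\infty\le M^3$. By the Schur complement formula, restriction to $F(p)\le M^{10}$ then changes the resolvent by $O(M^{-4})$.

Now use Lemma 1 with $E=0$, $n=M$ and $b=O(\log M)$. Equation (3.3) still holds. For large $M$, the matrices of $\xi_M$ and $\xi$ agree on the range of $\Pi$.

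For $f$ in this range, the frequencies of $f\bar\psi_q$ lie within $O(\sqrt M)$ of the reflections of $q$. On them, $\varphi(k/M)=\varphi(q/M)+O(M^{-1/2})$. Hence

$$\Pi(\mathbb E\,YRY)\Pi=\Pi\Big(\sum_qR_q'|\psi_q|^2\Big)\Pi+O(M^{-1/2}\log M),\qquad R_q'=\varphi(q/M)^2R_q .$$

The proof of Eq. (3.8) applies to $R'$, so Eq. (3.5) holds with $\sigma=\operatorname{tr}R'$. The sum in Eq. (A.1) equals $c_M+\sigma+O(1/M)$. By Lemma 1 and Eq. (3.2), the distance of the operator (A.1) from $H_M$ tends to zero in probability.

## B Parallelograms near an Energy Shell

Put $k=p_3-p_1$ and use orthonormal coordinates $(s,t)$ with $s$ along $k$. The function

$$D(x)=F(x+k/2)-F(x-k/2)$$

is odd, with $\partial_sD\ge c|k|$ and $|\nabla D|\le C|k|$. Its zero set is therefore an odd, uniformly Lipschitz graph $x=\Gamma(t)$. Let $e(t)=F(\Gamma(t)\pm k/2)$. We first show that

$$|e(t)-e(t')|\ge c\,|t^2-t'^2| . \tag{B.1}$$

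Let $l(y)$ be the length of the chord of $\{F\le1\}$ at height $y$. It is even, and $l''\le-c$ by curvature. Thus $|l'(y)|\ge c|y|$. The radius $\rho=\sqrt e$ satisfies $\rho\,l(t/\rho)=|k|$. For $t>0$ and $y=t/\rho$, differentiation gives

$$\rho'=\frac{|l'(y)|}{l(y)+y|l'(y)|}\ge cy .$$

So $e'(t)\ge ct$. Since $e$ is even, Eq. (B.1) follows.

Let $t,t'$ be the heights of the midpoints $x=(p_1+p_3)/2$ and $x'=(p_4+p_2)/2$. Since $|D(x)|\le2n$, we have $|x-\Gamma(t)|\le Cn/|k|$.

The derivative $\partial_sF$ vanishes somewhere between the points $\Gamma(t)\pm k/2$. On their line it is thus $O(|k|)$ near the chord, and so $|e(t)-E|\le Cn$. The same holds for $x'$ and $t'$. By Eq. (B.1), $|t^2-t'^2|\le Cn$.

Because $|x-x'|=|p_4-p_1|\ge L$, we have $|t-t'|\ge cL$. Hence $|t+t'|\le Cn/L$. Since $\Gamma$ is odd and Lipschitz, $|p_1+p_2|=|x+x'|\le Cn/L$. ∎

## C Strong Coupling Limit

We use Theorem 2.2 of Ref. [6], with the remark there on the complex case. Let $V$ be a fixed $N\times N$ matrix of the appropriate symmetry, with $\|V\|\le N^C$, and put $m_V(z)=N^{-1}\operatorname{tr}(V-z)^{-1}$. Suppose that $c\le\operatorname{Im}m_V\le C$ for $|\operatorname{Re}z|\le\eta_1$ and $\eta_0\le\operatorname{Im}z\le10$, where

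$$N^{\varepsilon-1}\le\eta_0,\qquad\eta_1\le N^{-\varepsilon},\qquad N^\varepsilon\eta_0\le t\le N^{-\varepsilon}\eta_1^2 . \tag{C.1}$$

Then, for $|E|\le\eta_1/2$, the correlation functions of $V+\sqrt{t/N}\,Y^{(\beta)}$ at $E$, unfolded by $N\rho_t(E)$, converge to those of $\mathrm{Sine}_\beta$. Here $\pi\rho_t$ is the boundary value of $\operatorname{Im}m$, where $m$ is the solution of $m=m_V(z+tm)$ in the upper half plane. Convergence in law follows.

Let $\mu$, which may depend on $\tau$, have intensity one and number variance at most $C_0r$. The statements below hold with probability tending to one as $\tau\to\infty$.

**Clean levels.** Let $\mathcal N(x)$ be the signed counting function, with origin at zero. Chebyshev's inequality at the points $\pm k^{10/3}$ and monotonicity give

$$|\mathcal N(x)-x|\le C(|x|+\tau)^{0.7}\qquad\text{for all }x . \tag{C.2}$$

We fix such levels. Then $|S(r,r')|\le Cr^{-0.3}$ for $r'\ge r\ge\tau$. Lemma 2 gives $\delta(K,K_{n'})\to0$ for $n'=\tau^{100}$.

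Put $n=\tau^{5/2}$, let $A_n$ contain the $N\sim2n$ levels in $[-n,n]$, and set $h(z)=\int_{-n}^n(x-z)^{-1}dx$. Summation by parts gives

$$\operatorname{tr}(A_n-\omega)^{-1}=h(\omega)+o(1)\qquad\big(|\operatorname{Re}\omega|\le2\tau^{1.4},\ \operatorname{Im}\omega\ge c\tau\big). \tag{C.3}$$

For $|\operatorname{Re}z|\le2\tau^{1.4}$ and $0<\operatorname{Im}z\le40n$, we have $|h|\le C$, $\operatorname{Im}h\ge c$ and $|h'|\le C/n$.

**Local law.** Let $\tau/2\le\tau_1\le\tau$, $G=(A_n+\sqrt{\tau_1}Y-z)^{-1}$ and $g=\operatorname{tr}G$. We claim that

$$g(z)=h(z)+o(1),\qquad|G_{jj}(z)|\le C/\tau \tag{C.4}$$

uniformly for $|\operatorname{Re}z|\le\tau^{1.4}$ and $\tau^{0.1}\le\eta=\operatorname{Im}z\le30n$. We follow the usual Schur complement argument [25].

Remove one diagonal block, of size one or two. The resolvent $G^{(j)}$ of the rest satisfies $|\operatorname{tr}G^{(j)}-g|\le C/\eta$ and $\|G^{(j)}\|_{\rm HS}^2=\operatorname{Im}\operatorname{tr}G^{(j)}/\eta$. Gaussian quadratic forms in $G^{(j)}$ deviate from their means by at most $\tau^{0.01}\|G^{(j)}\|_{\rm HS}$, except with superpolynomially small probability. After a union bound over the blocks and a fine grid in $z$, every diagonal block of $G$ has the form

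$$(a_j-z-\tau_1g+\Upsilon_j)^{-1},\qquad\|\Upsilon_j\|\le C\tau^{0.96}(1+\operatorname{Im}g)^{1/2}.$$

If $|g-h|$ is below a small constant, then $\omega=z+\tau_1g$ lies in the region of Eq. (C.3). Summation over the blocks gives

$$g=\operatorname{tr}(A_n-\omega)^{-1}+O(\tau^{-0.04})=h(z)+o(1).$$

At $\eta=30n$ the estimate holds because $\|\sqrt\tau Y\|=o(n)$. Continuity in $\eta$ proves Eq. (C.4).

For real $|\sigma|\le\tau^{1.4}$, put $D=|K_n-\sigma-i|^{-1}$. A dyadic decomposition of the spectrum and Eq. (C.4) yield

$$\operatorname{tr}D\le C\tau^{0.1},\qquad D_{jj}\le C\tau^{-0.9}. \tag{C.5}$$

**Levels between $n$ and $n'$.** The matrix $K_{n'}$ consists of $K_n$, an outer block and a coupling $\sqrt\tau W$. These three parts are independent, and $W$ has independent standard entries. Let $G_o$ be the resolvent of the outer block at $i$.

Since $\tau^2\log^2\tau/n\to0$, Eq. (3.4) gives $G_o=|A|^{-1/2}O(1)|A|^{-1/2}$. Therefore

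$$\operatorname{Im}\operatorname{tr}G_o=\|G_o\|^2_{\rm HS}\le C/n,\qquad\sigma:=\tau\operatorname{Re}\operatorname{tr}G_o=O(\tau\log\tau).$$

With this $\sigma$, averaging over $W$ gives

$$\mathbb E_W\big\|\tau D^{1/2}(W^*G_oW-\operatorname{tr}G_o)D^{1/2}\big\|^2_{\rm HS}\le C\tau^2(\operatorname{tr}D)^2/n\to0 .$$

The matrices $\sqrt\tau\,G_oWD^{1/2}$ and $\sqrt\tau\,D^{1/2}W^*G_o$ tend to zero in the same sense. Block inversion now gives $\delta(K_{n'},K_n-\sigma)\to0$.

**Completion of the diagonal.** There is an independent block diagonal Gaussian matrix $Y'$ such that $Y+Y'$ is a GOE or GUE matrix. Put $\tau_2=\tau^{0.2}$. By Eq. (C.5),

$$\mathbb E_{Y'}\big\|\sqrt{\tau_2}\,D^{1/2}Y'D^{1/2}\big\|_{\rm HS}^2\le C\tau_2\sum_jD_{jj}^2\to0 .$$

Thus we may replace $K_n$ by $K_n+\sqrt{\tau_2}\,Y'$. This matrix has the law of

$$NV+\sqrt{\tau_2}\,Y^{(\beta)},\qquad NV=A_n+\sqrt{\tau-\tau_2}\,Y,$$

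with independent summands.

Condition on $V$ and $\sigma$. By Eq. (C.4), the quoted theorem applies with

$$N\eta_0=\tau^{0.1},\qquad N\eta_1=\tau^{1.4},\qquad Nt=\tau^{0.2},\qquad NE=\sigma .$$

Moreover, $h(z)=i\pi+o(1)$ for $z=o(n)$. For $z$ near $E$, the map $m\mapsto m_V(z+tm)$ thus sends any fixed small disc around $i\pi$ into itself. Hence $\rho_t(E)\to1$, and the spectrum of $K$ converges in law to $\mathrm{Sine}_\beta$. ∎

## D Poisson Law for the Clean Spectrum

The following is a variant of the limit theorems of Sinai and Major [26] for lattice points near random curves. We include a proof because we need smooth convex curves.

We first leave $F$ in Eq. (5.3) unscaled. Let $I=(0,\pi)$, with angles taken modulo $\pi$, in case I, and $I=(0,\pi/2)$ in case III. Let $\Xi_E$ consist of the points $(\vartheta(p),F(p)-E)$ in $I\times\mathbb R$.

By homogeneity, this map carries Lebesgue measure in $p$ to a measure $\kappa_\zeta$ proportional to $e^{-\zeta(\vartheta)}d\vartheta\,da$ on $a>-E$. We show that, jointly with $\zeta$, the process $\Xi_E$ converges to a Poisson process of intensity $\kappa_\zeta$ as $E\to\infty$.

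**Upper bounds.** Restrict $a$ to a bounded interval. Only momenta with $|p|\asymp\sqrt E$ occur, each with probability at most $C/E$. This gives tightness and shows that no mass escapes to the ends of $I$.

If two distinct momenta occur, then

$$c\le d:=\min_\pm|p\pm p'|\le C\sqrt E\,|\vartheta-\vartheta'| .$$

Take disjoint compact intervals $I_1,\dots,I_k\subset I$ and angles $\vartheta_j,\vartheta_j'\in I_j$. Before conditioning, the values $\zeta(\vartheta_j)$ and the divided differences of $\zeta$ at $\vartheta_j,\vartheta_j'$ form a uniformly nondegenerate Gaussian vector. This follows from Hermite interpolation and compactness. Conditioning costs only a constant factor.

The probability that prescribed momenta occur, at most two for each interval, is therefore bounded by a product. A single momentum contributes $C/E$ and a pair contributes $CE^{-3/2}/d$.

Summation gives two consequences. Products of linear statistics over $I_1,\dots,I_k$ have bounded second moments. Also, the expected number of pairs in a compact interval with angles closer than $\varepsilon$ is $O(\varepsilon)$.

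**Moments.** Let $f_j$ be continuous with compact support in $I_j\times\mathbb R$. Let $\Psi$ be a bounded continuous function of $\zeta\in C^2$ which vanishes outside the conditioning event. For $p_j\in\mathbb R^2$, restricted to the first quadrant in case III, put

$$M(p_1,\dots,p_k)=\mathbb E\,\Psi(\zeta)\prod_jf_j\big(\vartheta(p_j),F(p_j)-E\big).$$

Condition on the values $\zeta(\vartheta(p_j))$ and use Gaussian regression. It follows that $E^kM(\sqrt E\,v)$ converges uniformly to a continuous function of $v$, with support in a fixed compact set. The lattice sum and the integral of $M$ therefore have the same limit. In other words,

$$\mathbb E\,\Psi\prod_j\Xi_E(f_j)\longrightarrow\mathbb E\,\Psi\prod_j\kappa_\zeta(f_j).$$

By the second moment bounds, these identities pass to every limit point of $(\zeta,\Xi_E)$. By the pair bound, no two points of the limit share an angle. Its factorial moment measures, given $\zeta$, are thus $\kappa_\zeta^{\otimes k}$. It is therefore Poisson.

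**Convergence in probability.** Forget the angles and average over $E$. In any limit point $(\zeta,\mu)$ of $(\zeta,\mu_X)$, the random law $\mu$ is stationary, and its conditional mean given $\zeta$ is a homogeneous Poisson law. That law is ergodic, hence extreme among stationary laws. So $\mu$ equals it almost surely, and $\mu_X$ converges in probability.

The same holds for $\mu_{cX}$, uniformly for $c$ in compact subsets of $(0,\infty)$, because these laws are Lipschitz in $\log c$ in total variation. We may therefore scale $F$ according to Eq. (2.1), which gives $\mu_X\to\mathrm{Poi}$ in probability. ∎
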